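\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\b{\beta}
\def\g{\gamma}
\def\lam{\lambda}
\def\eb{\varepsilon_\beta}
\def\rmin{\rho_{\min}}
\def\Vinf{V^\infty}
\def\piinf{\pi^\infty}
\def\KL{D_{\mathrm{KL}}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Var}{Var}

\title{Global Convergence and Sharp Thresholds\\ for Variational Actor-Critic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variational actor-critic algorithms of Zhu and Ying maximize the value function under a quadratic penalty on the Bellman residual. Their fixed points are known to be optimal, or nearly so, when the prefactor of the penalty is large. We prove that the model-based vanilla, clipping and flipping iterations converge, for every prefactor and from every positive initial policy, with explicit constant learning rates. Without regularization, we find the exact worst-case prefactor above which the limit is optimal. The convergence is then asymptotically linear, but it can take a superpolynomial number of steps. With entropy regularization, we find the sharp prefactor above which the fixed point is unique, and we prove a global linear rate with polynomial constants in that whole range.
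\end{abstract}

\section{Introduction}

Let $(\mathbb S,\mathbb A,P,r,\g)$ be a Markov decision process (MDP) with $n$ states, $m\ge2$ actions and discount factor $\g\in(0,1)$. Action $a$ at state $s$ earns $r_{sa}$ and leads to $s'$ with probability $P^a_{ss'}$. For a policy $\pi$, write $P^\pi_{ss'}=\sum_a\pi_{sa}P^a_{ss'}$, $r^\pi_s=\sum_a\pi_{sa}r_{sa}$ and $\mathcal H(\pi)_s=\sum_a\pi_{sa}\log\pi_{sa}$. With an entropy coefficient $\lam\ge0$, the value function of $\pi$ is
\[
V^\pi_\lam=A_\pi^{-1}\big(r^\pi-\lam\mathcal H(\pi)\big),\qquad A_\pi=I-\g P^\pi .
\]
The optimal value function and an optimal policy are denoted by $V^*_\lam$ and $\pi^*_\lam$. The subscript is dropped when $\lam=0$.

Given exact value functions, the natural policy gradient (NPG) method converges at the rate $O(1/k)$ \cite{AKLM}. It converges linearly in the asymptotic regime \cite{KJVM}, and linearly from the start when $\lam>0$ \cite{Cen}. Actor-critic methods replace the exact value function by a running estimate. For temporal-difference critics, global rates are now available with one critic step per actor step \cite{LLW,ZSS,HC}.

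Zhu and Ying \cite{ZY} instead derive both updates from the objective
\begin{equation}\label{eq:E}
E(V,\pi)=-\rho^\top V+\frac\b2\sum_s\rho_s\,\ell_s(V,\pi)^2,\qquad \ell(V,\pi)=A_\pi(V-V^\pi_\lam),
\end{equation}
where $\rho$ is a positive probability vector and $\b>0$ is the prefactor. Assuming a unique optimal policy with action gap $g$, they show that the fixed point for $\lam=0$ is optimal if
\begin{equation}\label{eq:old}
\b>\frac{3}{(1-\g)^2\rmin\, g},\qquad \rmin=\min_s\rho_s
\end{equation}
\cite[Theorem 3.6 and Remark 3.7]{ZY}, and they note that this bound is not sharp. For $\lam>0$ they bound the KL divergence between $\pi^*_\lam$ and the fixed point by $O(1/(\b\lam))$ \cite[Theorem 3.10]{ZY}. Neither theorem asserts that the iterates converge.

To our knowledge these are still the strongest results on these algorithms. Related objectives appear in off-policy learning \cite{Algae} and in exploration \cite{VAC}. Lee and Yang \cite{LY} prove convergence of gradient methods for the squared residual of the optimality equation, where there is no actor and no term $-\rho^\top V$. The analyses of temporal-difference critics do not apply here. The critic is a residual gradient step \cite{Baird}, which does not preserve order, and the actor's step at each state is scaled by the residual, which can vanish or change sign.

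{\bf Contributions.} The results are stated in terms of one quantity,
\begin{equation}\label{eq:eb}
\eb=\frac{\g^2}{(1-\g)^2\rmin\,\b}.
\end{equation}
First, for all $\b>0$ and $\lam\ge0$, the whole sequence of iterates of each of the three variants converges to a greedy fixed point. The limit policy loses at most $\eb$ at every state (Theorem \ref{thm:conv}). The vanilla and clipping methods need no relation between the two learning rates. For the flipping method we require an explicit bound on their ratio.

Second, for $\lam=0$ the limit is optimal as soon as $\eb<g$, with ties among optimal actions allowed, and the loss decays geometrically (Theorems \ref{thm:fix0} and \ref{thm:rate0}). This replaces the constant $3$ in \eqref{eq:old} by $\g^2$. The new threshold is exact for every $n\ge2$, $\rho$, $\g$ and $g$ (Proposition \ref{prop:ex1}).

Third, for $\lam>0$ the KL error is $O(1/(\b\lam)^2)$, and the greedy fixed point is unique if $\eb<2\lam$ (Theorem \ref{thm:fix1}). The constant $2$ cannot be increased (Proposition \ref{prop:ex2}). In this whole range there is a global linear rate, and a $\delta$-optimal policy of the non-regularized MDP is reached in polynomially many steps (Theorem \ref{thm:rate1}). For $\lam=0$, in contrast, $2^{\Omega(\sqrt n)}$ steps can be needed however large $\b$ is (Proposition \ref{prop:ex3}).

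As with the theorems of \cite{ZY}, all results concern the tabular model-based setting.

{\bf Contents.} Section \ref{sec:alg} describes the iteration and its descent property. Section \ref{sec:fix} locates the fixed points, and Section \ref{sec:conv} proves convergence to them. Section \ref{sec:ex} gives three examples that show the limits of the estimates. Three technical proofs are placed in the appendices.

\section{Variational Actor-Critic}\label{sec:alg}

Section \ref{sec:it} recalls the iteration, and Section \ref{sec:lr} specifies the learning rates. Throughout, $\|\cdot\|$ is the Euclidean norm, $\|x\|_\rho^2=\sum_s\rho_sx_s^2$, $\|x\|_{1/\rho}^2=\sum_sx_s^2/\rho_s$ and $\spn(x)=\max_ix_i-\min_ix_i$. Inequalities between vectors, or between a vector and a number, hold entrywise.

\subsection{The iteration}\label{sec:it}

For a pair $(V,\pi)$, define
\[
q_{sa}(V)=r_{sa}+\g\sum_{s'}P^a_{ss'}V_{s'},\quad f_{sa}=q_{sa}(V)-\lam\log\pi_{sa},\quad u_s=\b\rho_s\ell_s,\quad G=\nabla_VE=A_\pi^\top u-\rho .
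\]
The algorithm of \cite[(2.6)--(2.8)]{ZY} is
\begin{equation}\label{eq:alg}
V^{k+1}=V^k-\eta_VG^k,\qquad \pi^{k+1}_{sa}\propto\pi^k_{sa}\exp\big(\eta_\pi h(u^k_s)f^k_{sa}\big),
\end{equation}
where the index $k$ means evaluation at $(V^k,\pi^k)$. Here $h(x)=x$ for the \emph{vanilla} method, $h(x)=\max(x,0)$ for \emph{clipping}, and $h(x)=|x|$ for \emph{flipping}. The vector $V^0$ is arbitrary, and $\pi^0$ is any policy with positive entries.

Let $d^\pi=A_\pi^{-\top}\rho$ be the unnormalized occupancy measure, and set
\[
b^\pi_s=\frac{d^\pi_s}{\b\rho_s},\quad \hat V^\pi=V^\pi_\lam+A_\pi^{-1}b^\pi,\quad M_\pi=A_\pi^\top\operatorname{diag}(\rho)A_\pi,\quad \kappa=\frac{\sqrt n}{1-\g},\quad \mu=\frac{\rmin}{\kappa^2}.
\]

\begin{proposition}\label{prop:basic}
For every $(V,\pi)$, one has $d^\pi=\rho+\frac{\g}{1-\g}\nu^\pi$ for a probability vector $\nu^\pi$, and
\begin{gather}
0\le b^\pi-1/\b\le(1-\g)\eb/\g,\label{eq:b}\\
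\|u-d^\pi\|\le\kappa\|G\|,\qquad G=\b M_\pi(V-\hat V^\pi),\qquad \mu I\preceq M_\pi\preceq4I.\label{eq:G}
\end{gather}
\end{proposition}
The proof is in Appendix \ref{app:basic}.

\subsection{Learning rates and descent}\label{sec:lr}

Define
\[
B=\max\Big\{\|V^0\|,\ \frac1{\sqrt\mu}\Big(\|r\|_\infty+\lam\log m+\frac1{(1-\g)\rmin\b}\Big)\Big\},\qquad \sigma=\|r\|_\infty+2B+\lam(1+\log m).
\]
From now on, the learning rates are positive constants that satisfy
\begin{equation}\label{eq:lr}
\eta_V\le\frac1{4\b},\qquad \eta_\pi\le\frac1{16\b\sigma^2},\qquad\text{and, for flipping only,}\quad \eta_\pi\le\frac{\eta_V}{24\kappa^2\sigma^2}.
\end{equation}
The last bound on $\eta_\pi/\eta_V$ does not deteriorate as $\b\to\infty$. We do not know whether it can be removed.

At state $s$, the distributions $p_\tau\propto\pi^k_s\exp(\tau\eta_\pi h(u_s^k)f^k_s)$, $\tau\in[0,1]$, join $\pi^k_s$ to $\pi^{k+1}_s$. Let $v^k_s=\int_0^1\Var_{p_\tau}(f^k_s)\,d\tau$, and put
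\[
E_k=E(V^k,\pi^k),\quad X_k^2=\eta_V\|G^k\|^2,\quad Y_k^2=\eta_\pi\sum_sh(u^k_s)^2v^k_s,\quad R_k=\max_s\spn(f^k_s).
\]
Where the residual is negative, the actor of the flipping method moves uphill for $E$. However, a negative residual forces $\|G\|$ to be large by \eqref{eq:G}, so the critic's progress can pay for this. As a result, $E$ decreases for all three variants.

\begin{lemma}\label{lem:desc}
For all $k$, one has $\|V^k\|\le B$, $\|u^k\|\le\b\sigma$, and
\begin{align}
E_{k+1}&\le E_k-\tfrac14(X_k^2+Y_k^2),\label{eq:desc}\\
\|\sqrt{\pi^{k+1}}-\sqrt{\pi^k}\|&\le\tfrac12\sqrt{\eta_\pi}\,Y_k,\label{eq:hell}\\
R_{k+1}&\le\big(1-\lam\eta_\pi\min_su^k_s\big)R_k+2\eta_V\|G^k\|,\label{eq:R}
\end{align}
where the square roots are taken entrywise.
\end{lemma}
The proof is in Appendix \ref{app:desc}.

\section{Fixed Point Estimates}\label{sec:fix}

A multiplicative update leaves every deterministic policy unchanged, so not all fixed points of \eqref{eq:alg} are meaningful. We call $(\Vinf,\piinf)$ a \emph{greedy fixed point} if $G(\Vinf,\piinf)=0$ and each $\piinf_s$ attains the maximum in
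\[
(T_\lam\Vinf)_s=\max_{p\in\Delta(\mathbb A)}\langle p,\,q_s(\Vinf)-\lam\log p\rangle .
\]
These are the points analyzed in \cite{ZY}. Theorem \ref{thm:conv} will show that they exist and are the only possible limits. We begin with an estimate for all $\lam\ge0$. It refines the comparison argument of \cite{ZY} by using only the oscillation of the residual across states.

\begin{lemma}\label{lem:fix}
Every greedy fixed point satisfies
\[
0\le\Vinf-V^*_\lam-\frac1{(1-\g)\b}\le\frac\eb\g,\qquad \spn\big(q_s(\Vinf)-q_s(V^*_\lam)\big)\le\eb,\qquad V^*_\lam-V^{\piinf}_\lam\le\eb .
\]
\end{lemma}
\begin{proof}
Write $b=b^{\piinf}$. The definition gives $\Vinf-T_\lam\Vinf=\ell(\Vinf,\piinf)=b$. The operator $T_\lam$ is a monotone contraction with fixed point $V^*_\lam$, and $T_\lam(V+c\mathbf 1)=T_\lam V+\g c\mathbf 1$. By iteration, $c_1\le V-T_\lam V\le c_2$ implies $c_1\le(1-\g)(V-V^*_\lam)\le c_2$. Thus \eqref{eq:b} gives the first claim, which implies the second.

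By greediness, $\ell(\Vinf,\pi^*_\lam)\ge b$, so $\Vinf-V^*_\lam\ge A_{\pi^*_\lam}^{-1}b$. Since $\Vinf-V^{\piinf}_\lam=A_{\piinf}^{-1}b$,
\[
V^*_\lam-V^{\piinf}_\lam\le\sum_{j\ge1}\g^j\big((P^{\piinf})^j-(P^{\pi^*_\lam})^j\big)b\le\frac{\g}{1-\g}\spn(b)\le\eb.\qedhere
\]
\end{proof}

\subsection{Fixed points without regularization}

Let $\Delta_{sa}=V^*_s-q_{sa}(V^*)\ge0$. The action gap $g$ is the smallest positive $\Delta_{sa}$, with $g=\infty$ if there is none. The identity
\begin{equation}\label{eq:pd}
V^*-V^\pi=A_\pi^{-1}\big(\langle\pi_s,\Delta_s\rangle\big)_s
\end{equation}
shows that $\pi$ is optimal exactly when it uses only actions with $\Delta_{sa}=0$.

\begin{theorem}\label{thm:fix0}
Let $\lam=0$. Every greedy fixed point satisfies
\begin{equation}\label{eq:gap}
\max_{a'}q_{sa'}(\Vinf)-q_{sa}(\Vinf)\ge\Delta_{sa}-\eb .
\end{equation}
In particular, $\piinf$ is optimal if $\eb<g$, that is, if
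\[
\b>\b_*:=\frac{\g^2}{(1-\g)^2\rmin\,g}.
\]
\end{theorem}
\begin{proof}
Compare $a$ with an optimal action and apply the second estimate of Lemma \ref{lem:fix}. If $\eb<g$, no action with $\Delta_{sa}>0$ maximizes $q_s(\Vinf)$.
\end{proof}

\subsection{Fixed points with regularization}

Let $\lam>0$. A greedy policy is now $\pi_{sa}\propto\exp(q_{sa}(V)/\lam)$, which means that each vector $f_s$ is constant. Define
\[
\Psi(\pi)=\rho^\top V^\pi_\lam+\frac1{2\b}\|d^\pi\|^2_{1/\rho},\qquad D(\pi',\pi)=\sum_sd^{\pi'}_s\KL(\pi'_s\|\pi_s).
\]
Lemma \ref{lem:id} shows that minimizing $E$ amounts to maximizing $\Psi$. The second term of $\Psi$ is convex in $d^\pi$ and may create several maxima. Lemma \ref{lem:occ} tells us when the entropy prevents this.

\begin{lemma}\label{lem:id}
For any $V$ and positive policies $\pi,\pi'$, with $u$ and $f$ evaluated at $(V,\pi)$,
\begin{equation}\label{eq:id}
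E(V,\pi)+\Psi(\pi')=\frac1{2\b}\|u-d^{\pi'}\|^2_{1/\rho}+\sum_sd^{\pi'}_s\langle\pi'_s-\pi_s,f_s\rangle-\lam D(\pi',\pi).
\end{equation}
In particular,
\begin{equation}\label{eq:id0}
E(V,\pi)=-\Psi(\pi)+\frac1{2\b}\|u-d^\pi\|^2_{1/\rho}.
\end{equation}
\end{lemma}
\begin{proof}
One has $\rho^\top(V-V^{\pi'}_\lam)=\langle d^{\pi'},\ell(V,\pi')\rangle$ and
\[
\ell_s(V,\pi')=\frac{u_s}{\b\rho_s}-\langle\pi'_s-\pi_s,f_s\rangle+\lam\KL(\pi'_s\|\pi_s).
\]
Substitute these into $E=-\rho^\top V+\|u\|^2_{1/\rho}/(2\b)$ and complete the square.
\end{proof}
Identity \eqref{eq:id0} is a form of the duality in \cite{Algae}. The next lemma combines Pinsker's inequality with a variant of \cite[Lemma A.1]{MN}.

\begin{lemma}\label{lem:occ}
For positive policies, $\frac1\b\|d^{\pi'}-d^\pi\|^2_{1/\rho}\le\eb D(\pi',\pi)$.
\end{lemma}
The proof is in Appendix \ref{app:occ}.

\begin{theorem}\label{thm:fix1}
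Let $\lam>0$. Every greedy fixed point satisfies, for all $s$ and $a$,
\begin{equation}\label{eq:kl}
\KL\big((\pi^*_\lam)_s\|\piinf_s\big)\le\min\Big\{\frac\eb\lam,\frac{\eb^2}{8\lam^2}\Big\},\qquad \piinf_{sa}\le m^{\g/(1-\g)}e^{-(\Delta_{sa}-\eb)/\lam}.
\end{equation}
If $\vartheta:=1-\eb/(2\lam)>0$, there is only one greedy fixed point. With $E_\infty=E(\Vinf,\piinf)$ and $R=\max_s\spn(f_s)$, every $V$ and positive $\pi$ then satisfy
\begin{equation}\label{eq:PL}
\vartheta\lam D(\pi,\piinf)+\frac{\b\mu}2\|V-\hat V^\pi\|^2\le E(V,\pi)-E_\infty\le\frac{\|G\|^2}{\vartheta\b\mu}+\frac{R^2}{4(1-\g)\vartheta\lam}.
\end{equation}
\end{theorem}

\begin{remark}
In this notation, the KL bound of \cite[Theorem 3.10]{ZY} for uniform $\rho$ is $2\eb/(\g\lam)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:fix1}]
Let $p=(\pi^*_\lam)_s$. By Lemma \ref{lem:fix}, $\piinf_s\propto pe^x$ with $\spn(x)\le\eb/\lam$. The divergence equals $\log\mathbb E_pe^{x-\mathbb E_px}$. This is at most $\spn(x)$, and at most $\spn(x)^2/8$ by Hoeffding's lemma. Next, $0\le V^*_\lam-V^*\le\lam\log m/(1-\g)$. Hence, if $\Delta_{sa^*}=0$,
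\[
\lam\log\piinf_{sa}\le q_{sa}(\Vinf)-q_{sa^*}(\Vinf)\le-\Delta_{sa}+\eb+\frac{\g\lam\log m}{1-\g}.
\]
This proves \eqref{eq:kl}.

Now let $\vartheta>0$ and fix any greedy fixed point. There $u=d^{\piinf}$ and each $f_s$ is constant. So \eqref{eq:id} and Lemma \ref{lem:occ} give $E_\infty+\Psi(\pi)\le-\vartheta\lam D(\pi,\piinf)$. The last term of \eqref{eq:id0} equals $\frac\b2(V-\hat V^\pi)^\top M_\pi(V-\hat V^\pi)$, and the lower bound in \eqref{eq:PL} follows. Applying it to two greedy fixed points in both orders proves uniqueness.

For the upper bound, take $\pi'=\piinf$ in \eqref{eq:id}, and note that $\Psi(\piinf)=-E_\infty$. Write $D=D(\piinf,\pi)$ and $w^2=\|u-d^\pi\|_{1/\rho}^2/(2\b)$. Pinsker's inequality gives $\langle\piinf_s-\pi_s,f_s\rangle\le R\sqrt{\KL(\piinf_s\|\pi_s)/2}$. By Lemma \ref{lem:occ} and the Cauchy--Schwarz inequality,
\begin{align*}
E(V,\pi)-E_\infty&\le\Big(w+\sqrt{\eb D/2}\Big)^2+R\sqrt{\frac{D}{2(1-\g)}}-\lam D\\
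&=w^2+\sqrt D\Big(\sqrt{2\eb}\,w+\frac R{\sqrt{2(1-\g)}}\Big)-\vartheta\lam D\\
&\le\Big(1+\frac\eb{\vartheta\lam}\Big)w^2+\frac{R^2}{4(1-\g)\vartheta\lam}.
\end{align*}
The last step maximizes over $\sqrt D$ and uses $(x+y)^2\le2x^2+2y^2$. Finally, $1+\eb/(\vartheta\lam)\le2/\vartheta$, and $w^2\le\|G\|^2/(2\b\mu)$ by \eqref{eq:G}.
\end{proof}

\section{Convergence Estimates}\label{sec:conv}

We first prove convergence with no condition on $\b$, and then obtain rates for $\lam=0$ and for $\lam>0$. The fixed points need not be isolated, and they may lie on the boundary of the simplex. To handle this, we pass to the square roots of the probabilities, a classical device for replicator dynamics \cite{Akin}, and follow the argument of \cite{AMA}. It rests on \L ojasiewicz's inequality \cite{Loj}: if $F$ is real analytic near $\bar x$, there are $\xi\in(0,1)$ and $C>0$ such that $|F(x)-F(\bar x)|^{1-\xi}\le C\|\nabla F(x)\|$ in a ball around $\bar x$.

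\begin{theorem}\label{thm:conv}
Let $\b>0$ and $\lam\ge0$, and assume \eqref{eq:lr}. For each of the three variants, $(V^k,\pi^k)$ converges to a greedy fixed point $(\Vinf,\piinf)$. In particular, $0\le V^*_\lam-V^{\piinf}_\lam\le\eb$.
\end{theorem}
\begin{proof}
In this proof, $c$ and $C$ denote positive constants independent of $k$. Since $E_k\ge-B$, \eqref{eq:desc} gives $G^k\to0$. By \eqref{eq:G} and $d^\pi\ge\rho$, we have $u^k\ge\rho/2$ for large $k$, and so $h(u^k_s)=u^k_s$. We consider only such $k$. If $\lam=0$, then $R_k$ is bounded. If $\lam>0$, then \eqref{eq:R} gives $R_k\to0$, and the entries of $\pi^k$ stay away from zero. In both cases $p_\tau\ge c\pi^k_s$, which implies $v^k_s\ge c\Var_{\pi^k_s}(f^k_s)$.

Let $F(V,z)=E(V,\pi(z))$ with $\pi_{sa}(z)=z_{sa}^2/\|z_s\|^2$, and let $x^k=(V^k,\sqrt{\pi^k})$. This bounded sequence has a cluster point $\bar x$. The function $F$ is analytic near $\bar x$: it is rational when $\lam=0$, and no $z$-coordinate of $\bar x$ vanishes when $\lam>0$. At $x^k$,
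\[
\partial_{z_{sa}}F=-2u^k_s\sqrt{\pi^k_{sa}}\,\big(f^k_{sa}-\langle\pi^k_s,f^k_s\rangle\big),\qquad \|\nabla F\|^2=\|G^k\|^2+4\sum_s(u^k_s)^2\Var_{\pi^k_s}(f^k_s).
\]
With $Z_k^2=X_k^2+Y_k^2$, we obtain $\|\nabla F(x^k)\|\le CZ_k$. Also, $\|x^{k+1}-x^k\|\le CZ_k$ by \eqref{eq:hell}.

The numbers $e_k=E_k-F(\bar x)$ decrease to zero. If one of them vanishes, the sequence is constant from then on. Otherwise, whenever $x^k$ is in the \L ojasiewicz ball, concavity and \eqref{eq:desc} give
\[
e_k^\xi-e_{k+1}^\xi\ge\frac{\xi Z_k^2}{4e_k^{1-\xi}}\ge c\|x^{k+1}-x^k\|.
\]
Choose $k$ such that $\|x^k-\bar x\|+e_k^\xi/c$ is less than the radius of the ball. Summing the inequality shows that all later iterates stay in the ball and that their path has finite length. Hence $x^k\to\bar x$, and $G=0$ at the limit.

If $\lam>0$, the limit is greedy because $R_k\to0$. If $\lam=0$, then $\pi^k_{sa}\propto\pi^0_{sa}\exp\big(\eta_\pi\sum_{j<k}h(u^j_s)q_{sa}(V^j)\big)$, and $h(u^j_s)\to d^{\piinf}_s>0$. Taking Ces\`aro means gives
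\begin{equation}\label{eq:exact}
\lim_{k\to\infty}\frac1k\log\pi^k_{sa}=-\eta_\pi d^{\piinf}_s\Big(\max_{a'}q_{sa'}(\Vinf)-q_{sa}(\Vinf)\Big).
\end{equation}
So $\piinf_s$ is supported on the maximizers of $q_s(\Vinf)$. The bound on the loss comes from Lemma \ref{lem:fix}.
\end{proof}

\subsection{Convergence without regularization}

As for exact NPG \cite{KJVM}, the asymptotic rate is set by the action gap. The penalty reduces that gap by at most $\eb$.

\begin{theorem}\label{thm:rate0}
Let $\lam=0$ and $\b>\b_*$, and assume \eqref{eq:lr}. For each variant, $\pi^k$ converges to an optimal policy, and
\[
\limsup_{k\to\infty}\frac1k\log\|V^*-V^{\pi^k}\|_\infty\le-\eta_\pi\rmin(g-\eb)<0 .
\]
If the optimal policy is unique, $\|\pi^k-\pi^*\|$ and $\|V^k-\Vinf\|$ also decay geometrically.
\end{theorem}
\begin{proof}
By \eqref{eq:gap} and \eqref{eq:exact}, the probability of each suboptimal action decays at least at the stated rate. Together with \eqref{eq:pd}, this proves the claims about $\pi^k$. For any vector $W$, \eqref{eq:G} gives $G^k=\b M_{\pi^k}(V^k-W)+G(W,\pi^k)$, so
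\begin{equation}\label{eq:track}
\|V^{k+1}-W\|\le(1-\eta_V\b\mu)\|V^k-W\|+\eta_V\|G(W,\pi^k)\|.
\end{equation}
Take $W=\Vinf$ and use $\|G(\Vinf,\pi^k)\|=O(\|\pi^k-\pi^*\|)$.
\end{proof}

\subsection{Convergence with regularization}

The decrease \eqref{eq:desc} does not give a uniform rate by itself, because $Y_k$ is small near every deterministic policy. We therefore add to $E$ a function of $R_k$, which measures the error in the logits, in the spirit of \cite{Cen}. Taking a logarithm absorbs the steps at which \eqref{eq:R} fails to contract. For $\vartheta=1-\eb/(2\lam)>0$, define
\[
\alpha=\lam\eta_\pi\rmin,\qquad K=\frac{16\lam\eta_\pi}{\mu\eta_V},\qquad N=\frac2\alpha+\frac{32\eta_V}{(1-\g)\vartheta\lam\alpha^2}+\frac8{\vartheta\b\mu\eta_V},
\]
\[
y_k=\frac{\lam\eta_\pi\kappa}{2\eta_V}R_k,\qquad L_k=\log(1+y_k^2)+K(E_k-E_\infty)\ge0 .
\]

\begin{lemma}\label{lem:lyap}
If $\eb<2\lam$, then $L_{k+1}\le L_k-\min(L_k,1)/N$ for all $k$.
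\end{lemma}
\begin{proof}
Since $\lam\le\sigma$ and $\b\sigma\ge1$, \eqref{eq:lr} gives $\alpha\le1/16$. By \eqref{eq:G}, $\min_su^k_s\ge\rmin-\kappa\|G^k\|$. Hence \eqref{eq:R} yields
\[
y_{k+1}\le(1-\alpha)y_k+\lam\eta_\pi\kappa(1+y_k)\|G^k\|.
\]
Using $((1-\alpha)y+x)^2\le(1-\alpha)y^2+x^2/\alpha$ and $(1+y)^2\le2(1+y^2)$, we get
\[
y_{k+1}^2\le(1-\alpha)y_k^2+\tfrac18K\eta_V(1+y_k^2)\|G^k\|^2 .
\]
Concavity of the logarithm and \eqref{eq:desc} now give
\[
L_k-L_{k+1}\ge\alpha\frac{y_k^2}{1+y_k^2}+\frac{K\eta_V}8\|G^k\|^2.
\]
If $y_k\ge1$, the right side is at least $\alpha/2\ge1/N$. If $y_k<1$, then \eqref{eq:PL} and $KR_k^2=64\eta_Vy_k^2/\alpha$ give
\[
L_k\le\Big(1+\frac{16\eta_V}{(1-\g)\vartheta\lam\alpha}\Big)y_k^2+\frac{K\|G^k\|^2}{\vartheta\b\mu}\le N\Big(\frac\alpha2y_k^2+\frac{K\eta_V}8\|G^k\|^2\Big)\le N(L_k-L_{k+1}).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rate1}
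Let $\eb<2\lam$, and assume \eqref{eq:lr}. For each variant and all $k\ge0$,
\begin{equation}\label{eq:rate}
\vartheta\lam D(\pi^k,\piinf)+\frac{\b\mu}2\|V^k-\hat V^{\pi^k}\|^2\le E_k-E_\infty\le\frac1K\exp\Big(L_0-\frac kN\Big).
\end{equation}
In particular, let $\delta>0$, $\lam=(1-\g)\delta/(4\log m)$ and $\eb\le\lam$. Then the non-regularized loss satisfies
\[
\rho^\top(V^*-V^{\pi^k})\le\delta\qquad\text{for all }k\ge N\Big(L_0+\log\frac2{K\delta}\Big).
\]
\end{theorem}

\begin{remark}
One has $E_0-E_\infty\le2B+\b\sigma^2/2$ and $R_0\le2\sigma+\lam\log(1/\pi^0_{\min})$, where $\pi^0_{\min}=\min_{s,a}\pi^0_{sa}$. Take $\delta\le1$, $\eb=\lam$ and the largest learning rates allowed by \eqref{eq:lr}. The number of steps is then polynomial in $n$, $1/\rmin$, $1/(1-\g)$, $1/\delta$, $\|r\|_\infty$, $\|V^0\|$ and $\log(1/\pi^0_{\min})$. We have not optimized its degree.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:rate1}]
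Let $\psi(x)=\log x$ for $0<x\le1$ and $\psi(x)=x-1$ for $x\ge1$. This function is concave, with $\psi'(x)=1/\min(x,1)$. As long as $L_{k+1}>0$, Lemma \ref{lem:lyap} gives $\psi(L_{k+1})\le\psi(L_k)-1/N$. Since $\log x\le\psi(x)\le x$, we get $L_k\le\exp(L_0-k/N)$. With \eqref{eq:PL}, this proves \eqref{eq:rate}.

By Proposition \ref{prop:basic}, $\|d^\pi\|_{1/\rho}^2/(2\b)$ is a constant plus $\frac12\eb\rmin\|\nu^\pi\|^2_{1/\rho}$, and the latter lies in $[0,\eb/2]$. Moreover, $\Psi(\pi^*_\lam)\le-E_\infty$ and $\Psi(\pi^k)\ge-E_k$. Therefore
\[
\rho^\top(V^*-V^{\pi^k})\le\rho^\top(V^*_\lam-V^{\pi^k}_\lam)+\frac{\lam\log m}{1-\g}\le E_k-E_\infty+\frac\eb2+\frac\delta4 .
\]
Here $\eb/2\le\delta/4$, and $E_k-E_\infty\le\delta/2$ for the stated $k$.
\end{proof}

\section{Examples}\label{sec:ex}

The first two examples show that the thresholds are sharp. The third shows that the polynomial bound of Theorem \ref{thm:rate1} has no counterpart for $\lam=0$. All three apply to every variant.

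\subsection{Example 1}

Let $\lam=0$, and let $n\ge2$, $\rho$, $\g$ and $g>0$ be arbitrary. Choose a state $o$ with $\rho_o=\rmin$. At every state, the action \emph{stay} keeps the state and earns $0$, while the action \emph{go} leads to $o$ and earns $-g$. Then $V^*=0$, staying is the unique optimal policy, and the action gap is $g$. Let $\bar\pi$ stay at $o$ and go at every other state. It loses $g$ at each $s\ne o$.

\begin{proposition}\label{prop:ex1}
If $\b\le\b_*$, then $(\hat V^{\bar\pi},\bar\pi)$ is a greedy fixed point. If $\b<\b_*$, the iterates converge to it from a nonempty open set of initial points.
\end{proposition}
\begin{proof}
One has $d^{\bar\pi}_o=\rho_o+\g/(1-\g)$, and $d^{\bar\pi}_s=\rho_s$ for $s\ne o$. Hence $W=\hat V^{\bar\pi}$ is given by
\[
W_o=\frac1{(1-\g)\b}+\frac\eb\g,\qquad W_s=\frac1{(1-\g)\b}+\eb-g\quad(s\ne o).
\]
At $o$, staying is strictly greedy. At $s\ne o$, we have $q_{s,\mathrm{go}}(W)-q_{s,\mathrm{stay}}(W)=(1-\g)(\eb-g)$. This proves the first claim.

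Let $\eb>g$. Consider the set $U$ of pairs with $\|V-W\|\le c_1$ in which each action of $\bar\pi$ has probability at least $1-c_2$. Choose $c_1$ small and then $c_2$ small. Then, throughout $U$, the actions of $\bar\pi$ are strictly greedy, $u>0$, and $\|G(W,\pi)\|\le\b\mu c_1$. A step from $U$ increases the probabilities of these actions, and it keeps $\|V-W\|\le c_1$ by \eqref{eq:track}. So $U$ is invariant. Its only greedy fixed point is $(W,\bar\pi)$, and Theorem \ref{thm:conv} applies.
\end{proof}
At $\b=\b_*$, this example also attains all the bounds of Lemma \ref{lem:fix}.

\subsection{Example 2}

Let $\lam>0$, $r=0$ and $n\ge3$, and let $\rho$ be uniform. Two states, $+$ and $-$, are absorbing. At every other state, one of the two actions leads to $+$ and the other leads to $-$.

\begin{proposition}\label{prop:ex2}
If $(1-2/n)\eb>2\lam$, there is more than one greedy fixed point.
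\end{proposition}
\begin{proof}
Put $\chi=1-2/n$. Let $\pi(x)$ be uniform at the absorbing states and move to $\pm$ with probability $(1\pm x)/2$ elsewhere. Its occupancy measure is $\frac1{n(1-\g)}+\frac{\g\chi(1\pm x)}{2(1-\g)}$ at $\pm$, and $1/n$ elsewhere. Hence
\[
\Psi(\pi(x))-\Psi(\pi(0))=\tfrac14\chi(\chi\eb-2\lam)x^2+O(x^4),
\]
which is positive for small $x\ne0$. By symmetry, $(\hat V^{\pi(0)},\pi(0))$ is a greedy fixed point. By \eqref{eq:id0}, \eqref{eq:desc} and Theorem \ref{thm:conv}, the iteration started at $(\hat V^{\pi(x)},\pi(x))$ converges to a greedy fixed point with a smaller value of $E$.
\end{proof}

\subsection{Example 3}

With an accurate critic, \eqref{eq:alg} behaves like NPG with the step at state $s$ multiplied by $d^\pi_s$. This weight can be large while the optimal action looks bad and small once it looks good, so delays compound along a chain. Li, Wei, Chi and Chen \cite{LWCC} used compounding delays to prove an exponential lower bound for the ordinary soft-max policy gradient. Here they arise despite the natural gradient, whereas the unweighted methods of \cite{AKLM,LLW} have polynomial bounds.

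Let $\lam=0$, $\mathbb S=\{0,\dots,H+1\}$, $n=H+2$ and $c=1-\g=1/(8n)$, and let $\rho$ be uniform. The states $0$ and $H+1$ are absorbing, with rewards $c$ and $0$ under both actions. At $1\le i\le H$, the action $\mathsf L$ earns $-c$ and leads to $i-1$, while $\mathsf R$ earns $0$ and leads to $i+1$. Write
\[
\theta_i=\log\frac{\pi_{i\mathsf L}}{\pi_{i\mathsf R}},\qquad \Gamma_i(V)=q_{i\mathsf L}-q_{i\mathsf R}=\g(V_{i-1}-V_{i+1})-c,\qquad \Theta=4\log n .
\]
Always moving left has value $w_i=2\g^i-1\in[3/4,1]$ at $i\le H$. Since $w_i-w_{i+1}\ge c$, this policy is optimal and $g\ge c$. We start from $\theta^0_i=-15\Theta$ for $1\le i\le H$, with the uniform policy at the absorbing states, and $V^0=\hat V^{\pi^0}$.

\begin{proposition}\label{prop:ex3}
Let $n$ exceed an absolute constant, and let $\b\ge n^5$, $\eta_V\le1/(4\b)$ and $\eta_\pi\le n^{-8}\eta_V$. Then the hypotheses of Theorem \ref{thm:rate0} hold, but
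\[
\rho^\top(V^*-V^{\pi^k})\ge\tfrac13\qquad\text{for all }k<2^{\sqrt n/40}/\eta_\pi .
\]
\end{proposition}
\begin{proof}
All implied constants are absolute. We have $\kappa^2=64n^3$, $\mu=1/(64n^4)$, $\eb\le64n^{-2}$, $\|V^\pi\|_\infty\le1$, $\|\hat V^\pi-V^\pi\|_\infty\le64n^{-2}$ and $\sigma=O(n)$. Thus \eqref{eq:lr} holds and $\eb<g$.

\emph{Step 1: the critic stays accurate.} Let $|\pi'-\pi|=\max_s\|\pi'_s-\pi_s\|_1$. The identities
\begin{gather*}
d^{\pi'}-d^\pi=\g A_{\pi'}^{-\top}(P^{\pi'}-P^\pi)^\top d^\pi,\\
\hat V^{\pi'}-\hat V^\pi=A_{\pi'}^{-1}\Big[\big(\langle\pi'_s-\pi_s,q_s(\hat V^\pi)\rangle\big)_s+b^{\pi'}-b^\pi\Big]
\end{gather*}
give
\begin{equation}\label{eq:lip}
\|d^{\pi'}-d^\pi\|_1=O(n^2)|\pi'-\pi|,\qquad \|\hat V^{\pi'}-\hat V^\pi\|_\infty=O(n)|\pi'-\pi|.
\end{equation}
We claim that $\|V^k-\hat V^{\pi^k}\|\le1/(n\b)$ for all $k$. If this holds at $k$, then
\begin{equation}\label{eq:acc}
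\|u^k-d^{\pi^k}\|_\infty\le2n^{-2}.
\end{equation}
Hence $0<u^k_i=O(n)$ and $\Gamma_i(V^k)=O(1)$, so $|\pi^{k+1}-\pi^k|=O(n\eta_\pi)$. By \eqref{eq:track} with $W=\hat V^{\pi^k}$ and \eqref{eq:lip},
\[
\|V^{k+1}-\hat V^{\pi^{k+1}}\|\le\frac1{n\b}-\frac{\eta_V}{64n^5}+O(n^{5/2}\eta_\pi)\le\frac1{n\b}.
\]
The claim follows by induction. Since $u^k>0$, the three variants coincide. With $\zeta=\eta_\pi/n$, the update is $\theta^{k+1}_i=\theta^k_i+\zeta I^k_i$, where $I^k_i=nu^k_i\Gamma_i(V^k)$.

\emph{Step 2: the increments.} Say that $\pi$ has \emph{type $j$} if $\theta_i\ge\Theta$ for $1\le i<j$ and $\theta_i\le-\Theta$ for $j<i\le H$. Let $\pi^k$ have type $j\le H/2$, and put $p=\pi^k_{j\mathsf L}$. Let $\bar\pi$ move left at $1\le i<j$, move right at $j<i\le H$, and agree with $\pi^k$ elsewhere. Then $|\pi^k-\bar\pi|\le2n^{-4}$, so Step 1 gives
\[
nu^k_i=nd^{\bar\pi}_i+O(n^{-1}),\qquad \|V^k-V^{\bar\pi}\|_\infty+\|V^{\pi^k}-V^{\bar\pi}\|_\infty=O(n^{-2}).
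\]
The value $V^{\bar\pi}_i$ is $w_i$ for $i<j$, $pw_j$ for $i=j$, and $0$ for $i>j$. Therefore $\Gamma_i(V^{\bar\pi})$ is at least $c$ for $i<j$, equals $w_j$ for $i=j$, is at most $p-c$ for $i=j+1$, and equals $-c$ for $i\ge j+2$. Moreover, $nd^{\bar\pi}_j=1$, $nd^{\bar\pi}_{j+1}\le2$, and $nd^{\bar\pi}_i\ge\sum_{l=0}^{i-j-1}\g^l\ge\frac78(i-j)$ for $i>j$. For large $n$, it follows that
\begin{equation}\label{eq:inc}
\begin{gathered}
I^k_i\ge0\quad(i<j),\qquad \tfrac12\le I^k_j\le2,\qquad I^k_i\le-\tfrac c2(i-j)\quad(i\ge j+2),\\
I^k_{j+1}\le3,\qquad\text{and}\quad I^k_{j+1}\le0\ \text{ if }\theta^k_j\le-\Theta.
\end{gathered}
\end{equation}

\emph{Step 3: the delays compound.} Let $J=\lfloor H/2\rfloor$ and $k_0=0$. For $1\le j\le J$, let $k_j$ be the first time after $k_{j-1}$ with $\theta_j\ge\Theta$, and let $\tau_j=k_j-k_{j-1}$. We show by induction that at time $k_{j-1}$ the policy has type $j$, with
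\begin{equation}\label{eq:ind}
\theta_j\le-2\Theta-\frac{c\zeta}2\sum_{l\le j-2}(j-l)\tau_l,\qquad \theta_i\le-15\Theta-\frac{c\zeta}2\sum_{l\le j-1}(i-l)\tau_l\quad(i>j).
\end{equation}
This holds for $j=1$. While the type is $j$, \eqref{eq:inc} shows that $\theta_j$ increases by at least $\zeta/2$ per step. It thus spends at most $4\Theta/\zeta+1$ steps in $(-\Theta,\Theta)$. Up to time $k_j$, the logit $\theta_{j+1}$ can therefore gain at most $12\Theta+3\zeta\le13\Theta$, and it stays at or below $-2\Theta$. So the type remains $j$ until $k_j$. Summing \eqref{eq:inc} then gives \eqref{eq:ind} for $j+1$.

Since $I^k_j\le2$ during this period, \eqref{eq:ind} implies
\[
\tau_j\ge\frac{3\Theta}{2\zeta}+\frac c4\sum_{l\le j-2}(j-l)\tau_l .
\]
In particular, $k_1\ge1/\eta_\pi$. Let $Q=\lceil8\sqrt n\,\rceil$ and $j+2Q\le J$. Each of $\tau_{j+Q+1},\dots,\tau_{j+2Q}$ is at least $cQk_j/4$, so $k_{j+2Q}\ge cQ^2k_j/4\ge2k_j$. Hence $k_J\ge2^{\lfloor(J-1)/(2Q)\rfloor}k_1\ge2^{\sqrt n/40}/\eta_\pi$.

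Before time $k_J$, the policy has some type $j\le J$. Every state $J<i\le H$ then has $V^{\pi^k}_i=O(n^{-2})$ and $V^*_i\ge3/4$. The average loss is at least $3/8-o(1)$, which exceeds $1/3$ for large $n$.
\end{proof}

\appendix
\section*{Appendices}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Proposition \ref{prop:basic}}\label{app:basic}
\begin{proof}
Let $(s_j)$ be the Markov chain with $s_0\sim\rho$ and kernel $P^\pi$. The Neumann series gives $d^\pi=\rho+\frac\g{1-\g}\nu^\pi$ with
\[
\nu^\pi=(1-\g)\sum_{j\ge0}\g^j\operatorname{Law}^\pi(s_{j+1}).
\]
This implies \eqref{eq:b}. Next, $\|A_\pi^{-1}x\|\le\sqrt n\|x\|_\infty/(1-\g)\le\kappa\|x\|$, and the transpose has the same operator norm. Since $G=A_\pi^\top(u-d^\pi)$ and $u-d^\pi=\b\operatorname{diag}(\rho)A_\pi(V-\hat V^\pi)$, the first two claims in \eqref{eq:G} follow. Finally, $x^\top M_\pi x=\|A_\pi x\|_\rho^2$ lies between $\rmin\|A_\pi x\|^2\ge\mu\|x\|^2$ and $\|A_\pi x\|_\infty^2\le4\|x\|^2$.
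\end{proof}

\subsection{Proof of Lemma \ref{lem:desc}}\label{app:desc}
\begin{proof}
We drop the index $k$ and mark the next iterate by $+$.

\emph{The critic.} Let $y=A_\pi\hat V^\pi=r^\pi-\lam\mathcal H(\pi)+b^\pi$. Then $\|y\|_\rho^2\le\|y\|_\infty^2\le\mu B^2$. Also $G=\b A_\pi^\top\operatorname{diag}(\rho)(A_\pi V-y)$, so $\|G\|\le2\b\|A_\pi V-y\|_\rho$. Using $4\b\eta_V\le1$,
\begin{align*}
\|V^+\|^2&\le\|V\|^2+\eta_V\b\big(\|A_\pi V-y\|_\rho^2-2\langle A_\pi V,A_\pi V-y\rangle_\rho\big)\\
&=\|V\|^2+\eta_V\b\big(\|y\|_\rho^2-\|A_\pi V\|_\rho^2\big)\le(1-\eta_V\b\mu)\|V\|^2+\eta_V\b\mu B^2 .
\end{align*}
By induction, $\|V\|\le B$ at every step. It follows that $|\ell_s|\le\sigma$ and $\|u\|\le\b\sigma$. With $t_s=\eta_\pi h(u_s)$, we get $\lam|t_s|\le\eta_\pi\b\sigma^2\le1/16$.

\emph{The actor.} Along the path $p_\tau$, we have $\partial_\tau p_\tau=t_sp_\tau(f_s-\langle p_\tau,f_s\rangle)$ and
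\[
q_s(V)-\lam\log p_\tau=(1-\lam\tau t_s)f_s+\text{const}.
\]
At $\tau=1$ this gives $f^+_s=(1-\lam t_s)f_s+q_s(V^+)-q_s(V)+\text{const}$. Since $1-\lam t_s\ge0$ and $h(x)\ge x$, \eqref{eq:R} follows.

The function $(1+\log x)^2$ is concave for $x\ge1$, so Jensen's inequality gives $\sum_ap_a\log^2p_a\le(1+\log m)^2$ for every positive distribution $p$. Hence $\Var_p(q_s-\lam\log p)\le\sigma^2$, and so $v_s\le(16\sigma/15)^2$. Integrating along the path gives
\[
\|\pi^+_s-\pi_s\|_1\le|t_s|\sqrt{v_s},\qquad \big\|\sqrt{\pi^+_s}-\sqrt{\pi_s}\big\|\le\tfrac12|t_s|\sqrt{v_s},
\]
and the second bound proves \eqref{eq:hell}. In the same way,
\[
\delta_s:=\ell_s(V,\pi)-\ell_s(V,\pi^+)=t_s\int_0^1(1-\lam\tau t_s)\Var_{p_\tau}(f_s)\,d\tau=\omega_st_sv_s,\qquad \tfrac{15}{16}\le\omega_s\le\tfrac{17}{16}.
\]

\emph{The objective.} Let $x=V^+-V=-\eta_VG$. The residual changes by $A_{\pi^+}x-\delta$, so
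\[
E^+-E=-X^2-u^\top\delta-\g u^\top(P^{\pi^+}-P^\pi)x+\frac\b2\|A_{\pi^+}x-\delta\|_\rho^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:lr},
\begin{gather*}
|u^\top(P^{\pi^+}-P^\pi)x|\le\|x\|\sum_s|u_st_s|\sqrt{v_s}\le\b\sigma\sqrt{\eta_V\eta_\pi}\,XY\le\tfrac18XY,\\
\sqrt\b\,\|A_{\pi^+}x\|_\rho\le2\sqrt{\b\eta_V}\,X\le X,\qquad \sqrt\b\,\|\delta\|_\rho\le\tfrac{17}{15}\sigma\sqrt{\b\eta_\pi}\,Y\le\tfrac3{10}Y.
\end{gather*}
For the vanilla and clipping methods, $u_sh(u_s)=h(u_s)^2$, so $u^\top\delta\ge\frac{15}{16}Y^2$. For flipping, $u_sh(u_s)=h(u_s)^2-2(u_s^-)^2$, where $u^-=\max(-u,0)$. Since $d^\pi>0$, we have $\|u^-\|\le\|u-d^\pi\|\le\kappa\|G\|$. Since also $2\omega_sv_s\le3\sigma^2$,
\[
u^\top\delta\ge\tfrac{15}{16}Y^2-3\eta_\pi\sigma^2\kappa^2\|G\|^2\ge\tfrac{15}{16}Y^2-\tfrac18X^2 .
\]
In all three cases,
\[
E^+-E\le-\tfrac38X^2+\tfrac{17}{40}XY-\big(\tfrac{15}{16}-\tfrac9{200}\big)Y^2\le-\tfrac14X^2-\tfrac12Y^2,
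\]
where the last step uses $\frac{17}{40}XY\le\frac18X^2+\frac{289}{800}Y^2$. This proves \eqref{eq:desc}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:occ}}\label{app:occ}
\begin{proof}
The chain rule for the law of the trajectory and the data processing inequality give
\[
\KL\big(\operatorname{Law}^{\pi'}(s_{j+1})\,\big\|\operatorname{Law}^\pi(s_{j+1})\big)\le\sum_{l=0}^j\mathbb E^{\pi'}\KL(\pi'_{s_l}\|\pi_{s_l}).
\]
Average over $j$ with the weights $(1-\g)\g^j$. Joint convexity gives $\KL(\nu^{\pi'}\|\nu^\pi)\le D(\pi',\pi)$. The entries of $x=\nu^{\pi'}-\nu^\pi$ sum to zero, so $\|x\|^2\le\|x\|_\infty\|x\|_1\le\frac12\|x\|_1^2$. By Pinsker's inequality, this is at most $D(\pi',\pi)$. Finally, $\frac1\b\|d^{\pi'}-d^\pi\|_{1/\rho}^2\le\eb\|x\|^2$ by Proposition \ref{prop:basic} and \eqref{eq:eb}.
\end{proof}

\end{document}
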